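# Classical shadow tomography with Clifford-rotated mutually unbiased bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows built from a complete set of $n$-qubit stabilizer mutually unbiased bases (MUBs) have polynomial variance for all observables of unit Hilbert–Schmidt norm if the state is approximately MUBs-average (AMA). For other states the variance can be of order $2^n$. We ask how much is gained by rotating the MUBs with one fixed Clifford circuit. For the worst state and its best rotation, the variance maximized over these observables is $2^{\sqrt{2n}+O(\log n)}$ under uniform sampling. In particular, some states cannot be made AMA. If the sampling probabilities may also depend on the state, the answer is $(1+o(1))\,n\ln2$. For any given state, a random rotation meets both upper bounds with high probability. The main tool is a sharp estimate valid for every state: the largest outcome probability of a random $-H-S-CZ-$ or Clifford measurement has mean at most $(1+o(1))\,2^{-n}n\ln2$, which is the Haar value. It follows that the incompatibility of these measurements is asymptotically as robust to white noise as that of all projective measurements.

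## I. Introduction

Reconstructing an $n$-qubit state takes resources exponential in $n$, but many of its properties can be learned far more cheaply. In classical shadow tomography [1], each copy is measured in a random basis and the outcome is converted into unbiased estimates of expectation values. The number of copies is governed by the variance. For random Clifford measurements and a traceless observable $O$, this variance is at most $3\operatorname{tr}(O^2)$.

A complete set of $d+1$ MUBs in dimension $d=2^n$ is an informationally complete ensemble with the fewest possible bases [2]. Wang and Cui [3] and Zhang, Liu and Zhou [4] used it for classical shadows, with circuits consisting of one layer each of $H$, $S$ and $CZ$ gates. Randomizing over all such circuits was studied in [5].

With MUBs the variance can be about $d\operatorname{tr}(O^2)$. Wang and Cui identified two classes of states for which the factor $d$ becomes polynomial in $n$, for all observables at once. AMA states have outcome probabilities at most $\mathrm{poly}(n)/d$ in every basis. MUBs-sparse states have this property in all bases but one, which is then sampled more often. They left open what can be done for the remaining states. Yang, Chen and Zhu [6] later proved constant bounds on average over randomly rotated observables. Those bounds do not control the worst observable for a given state.

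Being AMA depends on the orientation of the MUBs, and any Clifford circuit maps a complete set of stabilizer MUBs to another one. This suggests a question: **can every state be made AMA by choosing the orientation?**

In this work we show that the answer is no, and we determine the shortfall. For the worst state, the best rotation reduces the factor $2^n$ to $2^{\sqrt{2n}}$, up to a polynomial in $n$. Adding a bias adapted to the state reduces it to $(1+o(1))\,n\ln2$, which is also optimal.

Both results follow from a bound on the largest outcome probability of a random stabilizer measurement. Moment formulas for random stabilizer states [7] describe one outcome at a time, and a single outcome has heavy tails [8]. As explained in Section II, a union bound over outcomes cannot give a polynomial factor even for one basis. We treat all outcomes together, using an exponential potential adapted from the analysis of classical linear hashing by Jaber, Kumar and Zuckerman [9]. We combine it with the polynomial method for bounding distances between sets in a graph [10].

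## II. Rotated-MUBs classical shadow tomography

Let $\mathrm{Sym}$ be the additive group of symmetric $n\times n$ matrices over $\mathbb F_2$. For $B\in\mathrm{Sym}$ define

$$
D_B=\prod_a S_a^{B_{aa}}\prod_{a<b}CZ_{ab}^{B_{ab}},\qquad 
\mathcal B(B)=\{D_BH^{\otimes n}|k\rangle:k\in\mathbb F_2^n\}.
$$

Thus $D_B|x\rangle=i^{x^TBx}|x\rangle$, with the exponent evaluated over the integers. We ignore the order and phases of basis vectors. Since $S^2=Z$ and $CZ^2=I$,

$$
D_{B+B'}=D_BD_{B'}Z^v\quad\text{for some }v\in\mathbb F_2^n. \tag{1}
$$

Hence $D_B\mathcal B(B')=\mathcal B(B+B')$.

Throughout, we fix a complete set of MUBs consisting of the computational basis $\mathcal B_0$ and bases $\mathcal B_j=\mathcal B(M_j)$ for $1\le j\le d$. The Galois–Fourier bases used in [3] have this form. No other property of the matrices $M_j$ is needed.

### A. Procedure

First choose a Clifford unitary $V$, called the *rotation*, and keep it fixed for the whole experiment. Let $P_{jk}$ be the projectors of the basis $V\mathcal B_j$. We call the rotation *diagonal* if $V=D_B$. A diagonal rotation only replaces $M_j$ by $M_j+B$, so the circuits keep the structure $-H-S-CZ-$.

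For each copy of the state $\sigma$, choose $j$ with probability $p_j>0$ and measure in $V\mathcal B_j$. On outcome $k$, estimate a traceless observable $O$ by

$$
\hat o=\operatorname{tr}(OP_{jk})/p_j .
$$

Every complete set of MUBs satisfies [2,3]

$$
O=\sum_{j,k}\operatorname{tr}(OP_{jk})P_{jk},\qquad 
\operatorname{tr}(O^2)=\sum_{j,k}\operatorname{tr}^2(OP_{jk}). \tag{2}
$$

The first identity gives $\mathbb E\hat o=\operatorname{tr}(O\sigma)$.

### B. Performance

Define the *overhead* by

$$
\Gamma(\sigma,V,p)=\max_{\operatorname{tr}O=0,\ \operatorname{tr}O^2=1}\ \sum_{j,k}\frac{\operatorname{tr}^2(OP_{jk})\operatorname{tr}(\sigma P_{jk})}{p_j}. \tag{3}
$$

This is the largest second moment of $\hat o$ over normalized observables. It differs from the largest variance by at most $1$. We write $\Gamma_{\rm u}(\sigma,V)$ when $p_j=1/(d+1)$ for all $j$.

**Definition 1 (Peak).** The *peak* of $\sigma$ in an orthonormal basis $\mathcal B$ is

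$$
m(\sigma,\mathcal B)=d\max_{e\in\mathcal B}\langle e|\sigma|e\rangle .
$$

We abbreviate $m_j=m(\sigma,V\mathcal B_j)$.

The peak lies in $[1,d]$ and is convex in $\sigma$. A state is AMA for the rotated MUBs exactly when $\max_jm_j\le\mathrm{poly}(n)$. The peaks also determine the overhead. The upper bound below is the argument of [3].

**Proposition 1.** *For all $\sigma$, $V$ and $p$,*

$$
\Big(1-\frac1d\Big)\max_j\frac{m_j}{dp_j}\le\Gamma(\sigma,V,p)\le\max_j\frac{m_j}{dp_j}.
$$

*Proof.* For the upper bound, insert $\operatorname{tr}(\sigma P_{jk})\le m_j/d$ into (3) and use (2). For the lower bound, take $O=(P_{jk}-I/d)/\sqrt{1-1/d}$ and keep only the term $(j,k)$. ∎

Our main estimate concerns a single random basis. Write $x_+=\max(x,0)$.

**Theorem 1.** *Let $\mathcal B$ be either $\mathcal B(B)$ with $B$ uniform in $\mathrm{Sym}$, or a uniformly random stabilizer basis. For every $n$-qubit state $\sigma$ and every integer $h\ge0$,*

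$$
\Pr\big[m(\sigma,\mathcal B)>160\,n\,2^h\big]\le\tfrac92\,2^{-h(h+2)/2}. \tag{4}
$$

*Moreover, as $n\to\infty$,*

$$
\max_\sigma\ \mathbb E\,\big(m(\sigma,\mathcal B)-\ln d\big)_+=o(n). \tag{5}
$$

The proof is in Appendix A. We have not optimized the numerical constants.

As an example, take the GHZ state and a uniformly random Clifford measurement. The peak equals $2^h$ when the two stabilizer groups share exactly $h$ independent Pauli operators, up to sign. This has probability of order $2^{-h(h+1)/2}$, by (B1) below. So the coefficient of $h^2$ in (4) is optimal.

In the same example, a specified outcome has Born probability $2^h/d$ for a fraction of order $2^{-h(h+3)/2}$ of the circuits. A union bound over outcomes therefore cannot certify a peak below $2^{\sqrt{2n}-O(1)}$ for one basis, or below $2^{2\sqrt n-O(1)}$ for $d+1$ bases. Theorem 1 improves on both.

**Theorem 2.** *(i) Fix a state $\sigma$ and let $V$ be a uniformly random Clifford rotation. With probability at least $1-9\cdot2^{-\sqrt{2n}}$,*

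$$
m_j\le320\,n\,2^{\sqrt{2n}}\qquad\text{for all }0\le j\le d. \tag{6}
$$

*For a uniformly random diagonal rotation, the same holds for all $1\le j\le d$.*

*(ii) There is a pure state such that, for every Clifford rotation $V$, at least $\frac15 2^{\sqrt{n/2}}$ indices $j$ satisfy*

$$
m_j\ge\frac{2^{\sqrt{2n}}}{4800\,n^2}. \tag{7}
$$

*Consequently,*

$$
\max_\sigma\min_V\Gamma_{\rm u}(\sigma,V)=2^{\sqrt{2n}+O(\log n)} .
$$

The proof is in Appendix B. Thus one Clifford circuit, chosen without knowledge of the state, makes the variance subexponential for all observables simultaneously. The observables may even be chosen after the rotation is known. In the worst case, full knowledge of the state improves the rotation by at most a polynomial factor.

## III. Biased rotated-MUBs classical shadow tomography

The property of MUBs-sparse states used in [3] is that their peaks are small in all bases except one. By Theorem 2(i), a random diagonal rotation gives every state a subexponential version of this property, with the computational basis as the exception. Taking $p_0=1/2$ and $p_j=1/(2d)$ for $j\ge1$ then gives

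$$
\Gamma\le640\,n\,2^{\sqrt{2n}}
$$

with the same probability. This choice needs no knowledge of $\sigma$ and keeps the structure $-H-S-CZ-$.

Favoring a single basis cannot do essentially better. For large $n$, the state in Theorem 2(ii) satisfies (7) in several bases, and every unfavored basis has $p_j\le1/d$.

The result changes when all the probabilities may be adjusted. Put

$$
W=\frac1d\sum_{j=0}^dm_j,\qquad p_j=\frac{m_j}{dW}. \tag{8}
$$

An analogous rule, with weights computed from the observable, appears in [4]. The rule (8) requires prior information about the state, namely its peaks.

**Theorem 3.** *(i) Fix a state $\sigma$ and let $V$ be a uniformly random Clifford or diagonal rotation. With probability $1-o(1)$, the distribution (8) gives*

$$
\Gamma(\sigma,V,p)\le W\le(1+o(1))\,n\ln2 .
$$

*Both error terms are uniform in $\sigma$.*

*(ii) There is a pure state whose peak is at least $(1-o(1))\,n\ln2$ in every stabilizer basis.*

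*Consequently,*

$$
\max_\sigma\ \inf_{V,p}\ \Gamma(\sigma,V,p)=(1+o(1))\,n\ln2 .
$$

The proof is in Appendix B. So the large peaks found in Theorem 2 are too rare to affect the leading order of the worst-case average peak.

*Remark.* For fidelity estimation with a known target $|\phi\rangle$, compute (8) from the target. By (2), the quantity $\langle\phi|P_{jk}|\phi\rangle/p_j-1$ is an unbiased estimator of $\langle\phi|\sigma|\phi\rangle$ for every unknown $\sigma$. It takes values in $[-1,W-1]$. Hence every target admits a diagonal rotation and an unbiased estimator with range $O(n)$. The general bound in [4] uses the stabilizer norm of the target, which can be exponential. We do not claim that the weights (8) are efficiently computable.

## IV. Comparison with Haar-random measurements

For a Haar-random pure state, the expected peak in any fixed basis is the harmonic number $H_d=1+\frac12+\dots+\frac1d>\ln d$. Therefore every ensemble of bases satisfies

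$$
\bar m:=\max_\sigma\mathbb E_{\mathcal B}\,m(\sigma,\mathcal B)\ge H_d,
$$

and Haar-random bases attain equality. By (5), both ensembles in Theorem 1 have

$$
\bar m=(1+o(1))H_d. \tag{9}
$$

*a. Min-entropy uncertainty.* The min-entropy of the outcome given the basis is $-\log_2(\mathbb E\,m/d)$. For random $-H-S-CZ-$ or Clifford measurements, (9) shows that it is at least

$$
n-\log_2(n\ln2)-o(1)
$$

for every state. No ensemble of bases improves on this guarantee by more than $o(1)$ bits.

*b. Incompatibility.* Replace each projector $P$ by $\eta P+(1-\eta)I/d$. Let $\eta^*$ be the largest $\eta$ at which a family of measurements is jointly measurable, meaning that all of them are classical post-processings of one POVM.

For the family of all projective measurements, $\eta^*=(H_d-1)/(d-1)$ [11]. This is a lower bound for every subfamily. For a finite family of bases, Designolle et al. [12, Eq. (9)] proved

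$$
\eta^*\le\frac{\bar m-1}{d-1},
$$

where $\bar m$ is computed with uniform weights. Their general estimate for a complete set of MUBs is of order $d^{-1/2}$. Combining these two results with (9) gives the following.

**Corollary 1.** *For the family of all $n$-qubit $-H-S-CZ-$ measurements, and for the family of all stabilizer basis measurements,*

$$
\eta^*=(1+o(1))\frac{\ln d}{d}.
$$

*This is asymptotically the threshold for all projective measurements.*

## V. Conclusion

We have determined how far a Clifford rotation improves MUBs classical shadows for the worst state. The overhead is $2^{\sqrt{2n}+O(\log n)}$ with uniform sampling and $(1+o(1))\,n\ln2$ with a state-dependent bias. A random rotation attains both upper bounds.

Two questions remain. Theorem 2(ii) covers all Clifford rotations of one complete set, and we do not know whether a single state fails to be AMA for every complete set of stabilizer MUBs. It would also be useful to identify classes of states for which the distribution (8) can be sampled efficiently.

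## Appendix A: Computation details of the peak of a random basis

We prove Theorem 1. It suffices to treat $\mathcal B(B)$. Indeed, a uniform stabilizer basis has the law of $V\mathcal B(B)$ with $V$ an independent uniform Clifford unitary. We may condition on $V$ and replace $\sigma$ by $V^\dagger\sigma V$.

Write $m(B)=m(\sigma,\mathcal B(B))$, $\ell=\ln d$ and $\alpha=(1+i)/2$. Let $\mu$ be the uniform probability measure on $\mathrm{Sym}$.

### a. A random walk on the circuits

Consider the step $B\mapsto B+uu^T$, with $u$ uniform in $\mathbb F_2^n$ and $u=0$ allowed. This step preserves $\mu$.

The square of an integer is congruent to its parity modulo $4$, so $D_{uu^T}=\alpha I+\bar\alpha Z^u$. Put $e_B(k)=D_BH^{\otimes n}|k\rangle$. By (1), there is $v=v(B,u)$ such that for all $k$

$$
e_{B+uu^T}(k+v)=\alpha\,e_B(k)+\bar\alpha\,e_B(k+u). \tag{A1}
$$

Apply $\sigma^{1/2}$ and the triangle inequality. Since $|\alpha|=1/\sqrt2$, we get

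$$
m(B+uu^T)\le2\,m(B). \tag{A2}
$$

Let $Tf(B)=\mathbb E_uf(B+uu^T)$ be the transition operator on $L^2(\mu)$.

**Proposition 2.** *$T$ is self-adjoint, and its eigenvalues on the orthogonal complement of the constants lie in $\{0\}\cup\{\pm2^{-l}:l\ge1\}$.*

*Proof.* The characters $B\mapsto(-1)^{\sum_{a\le b}c_{ab}B_{ab}}$ form an orthonormal eigenbasis. The eigenvalue is $\lambda=\mathbb E_u(-1)^{q(u)}$, where $q(u)=\sum_{a\le b}c_{ab}u_au_b$.

The form $\beta(u,w)=q(u+w)+q(u)+q(w)$ is alternating, so it has even rank $2l$. The function $q$ is linear on its radical. Therefore

$$
\lambda^2=\mathbb E_{u,w}(-1)^{q(w)+\beta(u,w)}=2^{-n}\sum_{w\in\operatorname{rad}\beta}(-1)^{q(w)}\in\{0,4^{-l}\}.
$$

If $l=0$ and the character is nontrivial, then $q$ is a nonzero linear function and $\lambda=0$. ∎

Let $g$ be a real polynomial with $g(1)=1$ and $|g|\le\rho$ at these eigenvalues. Expanding in characters and applying Cauchy–Schwarz gives, for all $A,A'\subseteq\mathrm{Sym}$,

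$$
\big|\langle1_{A'},g(T)1_A\rangle-\mu(A)\mu(A')\big|\le\rho\sqrt{\mu(A)\mu(A')}. \tag{A3}
$$

**Proposition 3.** *If $\mu\{m\le m_*\}\ge1/2$, then for every integer $h\ge0$,*

$$
\mu\{m>2^hm_*\}\le\tfrac92\,2^{-h(h+2)/2}.
$$

*Proof.* Let $A=\{m>2^hm_*\}$ and $A'=\{m\le m_*\}$. By (A2), no walk of at most $h$ steps leads from $A'$ to $A$. So the inner product in (A3) vanishes whenever $\deg g\le h$, and then $\mu(A)\mu(A')\le\rho^2$.

Write $h=2s+\epsilon$ with $\epsilon\in\{0,1\}$, and take

$$
g(x)=x^\epsilon\prod_{l=1}^s\frac{x^2-4^{-l}}{1-4^{-l}}.
$$

This polynomial vanishes at $\pm2^{-l}$ for $l\le s$. The remaining nontrivial eigenvalues satisfy $|x|\le2^{-s-1}$. Since $\prod_l(1-4^{-l})\ge1-\sum_l4^{-l}\ge2/3$, we may take

$$
\rho=\tfrac32\,2^{-(s+1)(s+\epsilon)}.
$$

For both values of $\epsilon$ we have $2(s+1)(s+\epsilon)\ge h(h+2)/2$. Dividing $\rho^2$ by $\mu(A')\ge1/2$ proves the claim. ∎

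### b. An exponential potential

Now let $\sigma=|\phi\rangle\langle\phi|$ be pure, and put

$$
a_B(k)=\sqrt d\,\langle\phi|e_B(k)\rangle,\qquad c=\langle\phi|0\rangle,\qquad b_B(k)=a_B(k)-c .
$$

For every $B$ and uniform $k$ we have $\mathbb E_ka_B(k)=c$ and $\mathbb E_k|a_B(k)|^2=1$. Thus $\mathbb E_kb_B(k)=0$ and $\mathbb E_k|b_B(k)|^2\le1$. Also,

$$
\sqrt{m(B)}\le1+\max_k|b_B(k)|. \tag{A4}
$$

For $z\in\mathbb C$ define

$$
\psi_B(z)=\ln\mathbb E_k\exp\big(\operatorname{Re}[z\,b_B(k)]\big).
$$

Jensen's inequality gives the first bound below, and keeping one term of the average gives the second:

$$
\psi_B(z)\ge0,\qquad\psi_B(z)\ge\max_k\operatorname{Re}[z\,b_B(k)]-\ell . \tag{A5}
$$

Since $\alpha+\bar\alpha=1$, equation (A1) gives $b_{B+uu^T}(k+v)=\alpha b_B(k)+\bar\alpha b_B(k+u)$. When $k$ and $u$ are independent and uniform, so are $k$ and $k+u$. We obtain the exact identity

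$$
\mathbb E_u\exp\psi_{B+uu^T}(z)=\exp\big(\psi_B(\alpha z)+\psi_B(\bar\alpha z)\big). \tag{A6}
$$

**Proposition 4.** *For all $z\in\mathbb C$, $\ \mathbb E_B\psi_B(z)\le|z|^2/4$.*

*Proof.* Put $f(z)=\mathbb E_B\psi_B(z)$. By (A6), Jensen's inequality and the invariance of $\mu$,

$$
f(z)\le f(\alpha z)+f(\bar\alpha z).
$$

Let $\Omega_r$ be the multiset of the $2^r$ products of $r$ factors, each equal to $\alpha$ or $\bar\alpha$. Iteration gives $f(z)\le\sum_{w\in\Omega_r}f(wz)$. For $r\ge1$,

$$
\sum_{w\in\Omega_r}|w|^2=1,\qquad\sum_{w\in\Omega_r}w^2=(\alpha^2+\bar\alpha^2)^r=0,\qquad\sum_{w\in\Omega_r}|w|^3=2^{-r/2}.
$$

With $n$ and $\phi$ fixed, Taylor expansion at the origin gives

$$
f(\zeta)=\tfrac14|\zeta|^2\,\mathbb E_{B,k}|b_B(k)|^2+\tfrac14\operatorname{Re}\big[\zeta^2\,\mathbb E_{B,k}b_B(k)^2\big]+O(|\zeta|^3).
$$

Substitute $\zeta=wz$, sum over $w\in\Omega_r$, and let $r\to\infty$. ∎

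### c. Proof of equation (4)

Let $\sigma$ be pure and take $t=\sqrt{\ell/2}$. The nonnegative variable $\sum_{s=0}^3\psi_B(i^st)$ has mean at most $\ell/2$. It is therefore at most $\ell$ with probability at least $1/2$.

Every $b\in\mathbb C$ satisfies $\operatorname{Re}[i^sb]\ge|b|/\sqrt2$ for some $s$. On the event above, (A5) thus gives

$$
\max_k|b_B(k)|\le2\sqrt2\,\ell/t=4\sqrt\ell .
$$

By (A4), $m(B)\le(1+4\sqrt\ell)^2\le20n$ on this event. So Proposition 3 applies to pure states with $m_*=20n$.

Pointwise, $m\le m_*\big(1+\sum_{h\ge0}2^h\,1[m>2^hm_*]\big)$. Bounding the probabilities for $h=0,1$ by $1/2$ gives

$$
\mathbb E\,m\le20n\Big(1+\tfrac12+1+\tfrac92\sum_{h\ge2}2^{-h^2/2}\Big)\le80n .
$$

By convexity, $\mathbb E\,m\le80n$ for mixed states as well. Markov's inequality gives $\mu\{m\le160n\}\ge1/2$ for every state, and Proposition 3 yields (4). ∎

In particular, (4) implies $\mathbb E\,m^2=O(n^2)$ uniformly in $\sigma$.

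### d. Proof of equation (5)

The function $(m-\ell)_+$ is convex in $\sigma$, so we may assume that $\sigma$ is pure. We use the mixing of the walk to turn Proposition 4 into a bound that holds with high probability.

Fix $0<\theta\le1$ and put $\Delta=\theta\ell$, with $n$ large enough that $\Delta\ge1$. Choose an integer $r\ge0$ with $\Delta^{1/3}\le2^r\le2\Delta^{1/3}$. Fix $z$ with $|z|=2\sqrt\ell$, and define

$$
G_s(B)=\sum_{w\in\Omega_{r-s}}\psi_B(wz),\qquad0\le s\le r,
$$

where $\Omega_0=\{1\}$. Then $G_r(B)=\psi_B(z)$ and $G_0\ge0$. Proposition 4 gives $\mathbb E\,G_0\le\ell$.

Run the walk $B_0,\dots,B_r$ from a uniform $B_0$. The difference $G_r(B_r)-G_0(B_0)$ telescopes into $2^r-1$ terms of the form

$$
\psi_{B_{s+1}}(wz)-\psi_{B_s}(\alpha wz)-\psi_{B_s}(\bar\alpha wz).
$$

By (A6), each term is the logarithm of a positive random variable with mean $1$. Since $(\ln x)_+\le x$,

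$$
\mathbb E\big(G_r(B_r)-G_0(B_0)\big)_+\le2^r. \tag{A7}
$$

Set

$$
A=\{G_r>\ell+2\Delta\},\qquad A'=\{G_0\le\ell+\Delta\},\qquad y=\sqrt{\mu(A)\mu(A')}.
$$

Markov's inequality gives $\mu(A')\ge\theta/(1+\theta)\ge\theta/2$. Applying (A3) with $g(x)=x^r$, and then (A7), we find

$$
y^2-2^{-r}y\le\Pr[B_0\in A',\ B_r\in A]\le2^r/\Delta .
$$

Since $2^{-r}y\le(y^2+4^{-r})/2$, this implies $y^2\le4^{-r}+2^{r+1}/\Delta\le5\Delta^{-2/3}$. Hence

$$
\mu\{\psi_B(z)>(1+2\theta)\ell\}\le10\,\theta^{-1}\Delta^{-2/3}. \tag{A8}
$$

Fix an integer $K\ge3$, and apply (A8) to $z=2\sqrt\ell\,\omega$ for each $K$-th root of unity $\omega$. Outside an event of probability $\delta_n\le10K\theta^{-1}\Delta^{-2/3}$, (A5) gives

$$
\operatorname{Re}[\omega\,b_B(k)]\le(1+\theta)\sqrt\ell\qquad\text{for all }\omega\text{ and }k .
$$

By (A4), outside this event

$$
m(B)\le m':=\Big(1+\frac{(1+\theta)\sqrt\ell}{\cos(\pi/K)}\Big)^2 .
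$$

Cauchy–Schwarz now gives $\mathbb E(m-\ell)_+\le m'-\ell+\sqrt{\delta_n\,\mathbb E\,m^2}$. The last term is $o(n)$ uniformly in $\sigma$. Therefore

$$
\limsup_{n\to\infty}\ \max_\sigma\frac{\mathbb E(m-\ell)_+}{\ell}\le\frac{(1+\theta)^2}{\cos^2(\pi/K)}-1 .
$$

Letting $\theta\to0$ and $K\to\infty$ proves (5). ∎

## Appendix B: Computation details of the overhead

For a uniform Clifford rotation, each $V\mathcal B_j$ is a uniform stabilizer basis. For a uniform diagonal rotation and $j\ge1$, we have $V\mathcal B_j=\mathcal B(M_j+B)$ with $M_j+B$ uniform. So Theorem 1 applies to each of these bases. We never use independence between them.

### a. Uniform sampling

*Proof of Theorem 2(i).* Take $h=\lceil\sqrt{2n}\rceil$ in (4). Then $160\,n\,2^h\le320\,n\,2^{\sqrt{2n}}$. The probability that some basis exceeds this bound is at most

$$
(d+1)\cdot\tfrac92\,2^{-n-h}\le9\cdot2^{-\sqrt{2n}}.\qquad ∎
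$$

*Proof of Theorem 2(ii).* Identify Pauli operators modulo phases with the symplectic space $\mathbb F_2^{2n}$. Stabilizer bases correspond to Lagrangian subspaces, that is, isotropic subspaces of dimension $n$. A complete set of stabilizer MUBs corresponds to Lagrangians $L_0,\dots,L_d$ that pairwise intersect in $\{0\}$.

We use three standard counts.

- The number of Lagrangians is $N_n=\prod_{s=1}^n(2^s+1)$, and $1\le N_n/2^{n(n+1)/2}\le2.4$.
- Exactly $2^{n(n+1)/2}$ Lagrangians are complementary to a given one.
- The number $\binom nh_2$ of $h$-dimensional subspaces of $\mathbb F_2^n$ satisfies $1\le\binom nh_2/2^{h(n-h)}\le3.5$.

Also, the Lagrangians containing an isotropic subspace $U$ correspond to the Lagrangians of $U^\perp/U$.

Put $h=\lfloor\sqrt{2n}\rfloor-1$, so that $0\le2h\le n$. Define

$$
\kappa=2^{-h(h+1)/2},\qquad\nu=(d+1)\kappa\ge2^{\sqrt{n/2}} .
$$

Fix a rotation, with Lagrangians $L_0,\dots,L_d$. Let $L$ be a uniform Lagrangian, and let $E_j$ be the event $\dim(L\cap L_j)=h$. Choosing the intersection first gives

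$$
\Pr[E_j]=\binom nh_2\frac{2^{(n-h)(n-h+1)/2}}{N_n}\in\Big[\frac{\kappa}{2.4},\ 3.5\,\kappa\Big]. \tag{B1}
$$

Suppose $E_j$ and $E_l$ both hold, with $j\ne l$. Then $L$ contains $U\oplus U'$ for some $h$-dimensional subspaces $U\subseteq L_j$ and $U'\subseteq L_l\cap U^\perp$. The symplectic form pairs $L_j$ and $L_l$ perfectly, so $\dim(L_l\cap U^\perp)=n-h$. Thus

$$
\Pr[E_j\cap E_l]\le\binom nh_2\binom{n-h}h_2\frac{N_{n-2h}}{N_n}
\le3.5^2\cdot2^{h(n-h)+h(n-2h)-2hn+h(2h-1)}=12.25\,\kappa^2 .
$$

Let $X$ be the number of events $E_j$ that occur. Then

$$
\mathbb EX\ge\nu/2.4,\qquad\mathbb EX^2\le3.5\,\nu+12.25\,\nu^2\le16\,\nu^2 .
$$

The Paley–Zygmund inequality gives

$$
\Pr[X\ge\nu/5]\ge\Pr\big[X\ge\tfrac12\mathbb EX\big]\ge\frac{(\mathbb EX)^2}{4\,\mathbb EX^2}\ge\frac1{400}.
$$

The subspaces $L_j$ depend only on the symplectic matrix of $V$, and there are at most $2^{4n^2}$ such matrices. Draw $R=1200n^2$ independent Lagrangians. We have

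$$
2^{4n^2}(1-1/400)^R\le2^{4n^2}e^{-3n^2}<1 .
$$

So there is a list $L^{(1)},\dots,L^{(R)}$ such that, for every rotation, some member has $X\ge\nu/5$.

Choose a stabilizer state $|s_a\rangle$ from the basis of each $L^{(a)}$. Ball's complex plank theorem [13] states that, for any $R$ unit vectors in a complex Hilbert space, some unit vector has inner product of modulus at least $R^{-1/2}$ with each of them. Let $|\phi\rangle$ be such a vector for $|s_1\rangle,\dots,|s_R\rangle$.

Now fix any rotation, and suppose $\dim(L^{(a)}\cap L_j)=h$. The state $|s_a\rangle$ lies in a joint eigenspace of the Pauli operators in this intersection. That eigenspace is spanned by $2^{n-h}$ vectors of $V\mathcal B_j$. Its projector $\Pi$ satisfies

$$
\langle\phi|\Pi|\phi\rangle\ge|\langle s_a|\phi\rangle|^2\ge1/R .
$$

Hence $m_j\ge2^h/R\ge2^{\sqrt{2n}}/(4800n^2)$. By the choice of the list, this holds for at least $\nu/5$ indices $j$, which proves (7). ∎

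The last assertion of Theorem 2 follows from (6), (7) and Proposition 1.

### b. Biased sampling

*Proof of Theorem 3(i).* For the distribution (8), Proposition 1 gives $\Gamma\le W$. Since $m_0\le d$,

$$
W\le1+\ln d+\frac1d\sum_{j=1}^d(m_j-\ln d)_+ .
$$

By (5), the last term has mean at most $\varepsilon_nn$, where $\varepsilon_n\to0$ does not depend on $\sigma$. By Markov's inequality, it is at most $\sqrt{\varepsilon_n}\,n$ with probability at least $1-\sqrt{\varepsilon_n}$. ∎

*Proof of Theorem 3(ii).* Let $\xi\in\mathbb C^d$ be a standard complex Gaussian vector. In any orthonormal basis, the values $|\langle e|\xi\rangle|^2$ are independent exponential variables of mean $1$. The probability that all of them are below $\ln d-3\ln n$ is, for large $n$,

$$
(1-n^3/d)^d\le e^{-n^3}.
$$

There are only $N_n=2^{O(n^2)}$ stabilizer bases. Chebyshev's inequality also gives $\|\xi\|^2\le d(1+1/n)$ with probability at least $1-n^2/d$. So for large $n$, some realization of $\xi/\|\xi\|$ has peak at least

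$$
\frac{\ln d-3\ln n}{1+1/n}=(1-o(1))\,n\ln2
$$

in every stabilizer basis. ∎

Finally, every distribution $p$ satisfies

$$
\max_j\frac{m_j}{dp_j}\ge\sum_jp_j\frac{m_j}{dp_j}=W .
$$

By Proposition 1, the state in part (ii) has $\Gamma\ge(1-o(1))\,n\ln2$ for every $V$ and $p$. Together with part (i), this proves the last assertion of Theorem 3.
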